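\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Centralization by Imitation:\\ Patient Block Producers in Permissionless Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahrani, Garimidi, and Roughgarden asked whether differences in skill among block producers make centralization inevitable, and whether proposer-builder separation prevents it. They analyzed stake-proportional selection. This paper asks the same questions about arbitrary protocols. Our basic model allows any anonymous selection and payment rule with finitely many messages, a positive cost per identity, and bounded payments. Producers are risk neutral and have no capital limits.
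\begin{enumerate}
\item In one-shot play, centralization can be avoided. With many producers and cheap identities, a simple Sybil-proof protocol gives every producer a small share in every pure equilibrium.
\item In repeated play, it cannot. Suppose that the best producer optimizes its long-run payoff, and that $k$ identical weaker producers run no-regret learning algorithms. Our main result is that, in every protocol of the basic model, the weaker producers together make an $O(1/k)$ fraction of the blocks. This rate is tight. The protocol need not be truthful or Sybil-proof, and its designer may know every producer's skill.
\item Proposer-builder separation does not change this conclusion if it leaves the best proposer any advantage. A similar result holds for protocols with arbitrary memory, a fixed horizon, and bounded payoffs. There the best producer commits to a strategy, its identical rivals play any Nash equilibrium and pay an overhead to be online, and the bound holds on average over that overhead.
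\end{enumerate}
The proofs rest on the ability of one producer to imitate an entire competitive market, and thereby to inherit that market's resistance to entry.
\end{abstract}

\section{Introduction}\label{s:intro}

\paragraph{Heterogeneous block producers.}
A block is worth more to some producers than to others, because of private order flow, better algorithms, or trading positions held elsewhere. Bahrani, Garimidi, and Roughgarden~\cite{BGR} measured the effect of such differences on a proof-of-stake protocol. Their equilibrium analysis predicts an oligopoly. For example, a producer with ten rivals that are each 90\% as skilled holds less than 17.5\% of the stake. They also showed that proposer-builder separation (PBS) nearly equalizes the rewards of proposers, given enough builders and light-tailed block values.

These results suggest two lines of defense. A designer could use PBS to make the differences small. A designer could also look for a better rule than selection in proportion to stake.

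\paragraph{The search for a better protocol.}
One general obstacle is known. Among symmetric, truthful mechanisms that always allocate and charge nothing to zero-value bidders, only the second-price auction resists the use of multiple identities (``Sybils'')~\cite{PMSM}. That auction awards every block to the best producer. But staking protocols are not truthful mechanisms, and recent work drops truthfulness precisely to get more dispersed outcomes~\cite{GNR,LWC}. The remaining design space includes issuance curves, ticket lotteries, auctions with rebates, and subsidies for small stakers. Might one of these work?

\paragraph{Patience.}
The oligopoly prediction comes from a game that is played once, whereas blocks are produced every few seconds. A producer that holds its position can expect its rivals to adjust to it.

This matters even in the example above. Scale the base reward and the cost of stake to~1, and let the best producer earn $\mu$ per block against $k$ rivals that earn~1. Suppose it fixes its stake and the rivals settle into an equilibrium that leaves it a share~$x$. Their first-order conditions put the total stake at $1-(1-x)/k$, so it earns
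\[
x\left(\mu-1+\frac{1-x}{k}\right).
\]
This is increasing on $[0,1]$ whenever $k(\mu-1)\ge 1$. With $\mu=10/9$ and $k=10$, the share that the best producer prefers is therefore 100\%.

\paragraph{Goal of this paper.}
We want to know whether this takeover is a defect of one protocol or a consequence of permissionlessness.
\begin{enumerate}
\item If all producers are myopic, can some protocol keep every share small?
\item If the best producer is patient, can any protocol do so?
\item Does it help to add PBS, or to let the protocol use its history?
\end{enumerate}

\subsection{Overview of Results}

Section~\ref{s:model} defines a protocol as an arbitrary anonymous rule with finitely many messages and bounded payments, in which each identity costs at least $\kappa>0$ before subsidies. Producers are risk neutral and have no capital limits. Let $W$ be the best producer's reward for a block plus the largest possible payout in one round.
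\begin{enumerate}
\item Section~\ref{s:myopic} answers the first question positively. In a lottery with $m$ tickets and a three-step price, every share is $O(1/m)$ in every pure equilibrium (Theorem~\ref{t:myopic}). This requires at least $m$ producers and $\kappa$ small relative to $1/m$.

\item Section~\ref{s:patient} contains the main result (Theorem~\ref{t:main}). Suppose the best producer earns $\Delta>0$ more per block than each of its $k$ rivals. If the rivals are no-internal-regret learners, and the best producer does at least as well in the long run as it would with any i.i.d.\ strategy, then in every protocol the rivals' combined share is at most
\[
\frac{W^2}{4\kappa\Delta k}.
\]
The dependence on $\kappa k$ is optimal. The theorem also covers unequal rivals, provided many of them are nearly tied for second place.

\item Section~\ref{s:pbs} applies this bound to PBS (Corollary~\ref{c:pbs}). It then treats protocols with arbitrary memory, horizon $T$, and bounded payoffs. If the best producer can commit, and $k$ identical forward-looking rivals pay an overhead to be online, then the expected \emph{number} of rivals online is $O(\sqrt{T/k})$, on average over the overhead (Theorem~\ref{t:memory}).
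\end{enumerate}

The idea behind the last two results is as follows. A protocol's rewards can support only so many identities. If there are many more potential producers than that, most of them are idle, and they are idle because entry does not pay. Now let the best producer send all of the market's messages by itself. The protocol sees no difference, so entry still does not pay. Every block, however, is now worth the larger reward.

Two things stand between this idea and a proof. First, learners need not converge, and which of them are idle can be correlated with how attractive entry is. We handle this by reweighting the history of play by the number of idle rivals. Second, entry may exactly break even, and one entrant can ruin the imitator in a discontinuous protocol. We show that every protocol admits a strategy against which all entry \emph{strictly} loses money, and mix in a little of it.

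Our bounds are worst-case over protocols, and they are informative only when $k$ is large compared with $W/\kappa$. This is the regime of free entry, and Theorem~\ref{t:main}(b) shows that such a condition is needed. As the example above shows, a particular protocol can centralize much sooner.

\subsection{Related Work}

\paragraph{Equilibrium concentration.}
Our reward model and our questions come from~\cite{BGR}, which also proposes combining strategic behavior with long-run dynamics as a research direction. Arnosti and Weinberg~\cite{AW} obtained an oligopoly result for miners with different costs. Garimidi, Neuder, and Roughgarden~\cite{GNR} use a Tullock contest to obtain Sybil-proof procurement that is not winner-take-all. Li, Wang, and Cartlidge~\cite{LWC} show that the proportional contest minimizes concentration among the Sybil-proof members of a two-parameter family. These equilibrium analyses concern one-shot play in specific mechanisms. Concentration through reinvested rewards is studied in~\cite{BGR} and, for enshrined PBS, in~\cite{WFLX}. Reinvestment plays no role here.

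\paragraph{Impossibility results with Sybils.}
The closest general result is that of Pan, Mazorra, Schlegel, and Mamageishvili~\cite{PMSM}. Their proof, like ours, has a strong bidder add identities that behave like weak ones. Their theorem requires dominant strategies, and they show that it fails under a Bayesian version of Sybil-proofness. We place no incentive constraint on the protocol, and assume patience and free entry instead. Kwon et al.~\cite{Kwon} give an impossibility result for participants who accumulate resources when there is no extra cost to running several identities. Mazorra and Della Penna~\cite{MD} model games with costly Sybils, and show that committing Sybils to act as independent players can break otherwise Sybil-proof mechanisms. They also discuss pro-rata games, of which the protocol in Section~\ref{s:myopic} is an instance.

\paragraph{Entry deterrence and patient players.}
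That an incumbent may expand to keep entrants out is a classical idea. Gilbert and Vives~\cite{GV} study it in quantity competition. Etro~\cite{Etro} shows that, under endogenous entry, a quantity leader deters all entry when goods are close substitutes and marginal costs do not increase. These results take the form of competition as given. Ours show that a designer who chooses the form of competition cannot escape them.

Patience can substitute for commitment against short-run opponents~\cite{FL} and against no-regret learners~\cite{DSS}. Perturbing a commitment to break ties is also standard~\cite{vSZ,DSS}, and usually needs a nondegeneracy assumption. Lemma~\ref{l:exists} shows that the required perturbation always exists in our setting.

\section{The Basic Model}\label{s:model}

As in~\cite{BGR}, there are $n$ \emph{block producers (BPs)} with \emph{reward multipliers} $\mu_1\ge\mu_2\ge\cdots\ge\mu_n\ge1$, and BP~$i$ earns $\mu_i r$ from producing a block, where $r>0$.

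A BP can create any number of identities. Each identity sends one message from a finite set~$M$, such as an amount of stake or a bid. A \emph{plan} is a finite multiset of messages. We write $|a|$ for the number of identities in the plan $a$, and $a+b$ for the multiset union. A BP that uses the empty plan $\emptyset$ is \emph{idle}; otherwise it is \emph{active}.

\begin{definition}[Protocol]\label{d:protocol}
A \emph{protocol} assigns to each identity a selection probability and an expected net cost. These depend only on that identity's message and on the multiset of all messages, and the probabilities sum to at most~1. Let $x(a\mid b)$ and $p(a\mid b)$ be the total probability and the total net cost of the identities in~$a$ when the other messages form the multiset~$b$. We require that, for constants $\kappa>0$, $B\ge0$, and $L$,
\begin{equation}\label{eq:cost}
\kappa|a|-B\ \le\ p(a\mid b)\ \le\ L|a| \qquad\text{for all plans $a,b$.}
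\end{equation}
\end{definition}

The lower bound in~\eqref{eq:cost} holds if each identity costs at least $\kappa$ (for example, the capital cost of a minimum stake) and total payouts in a round are at most~$B$. The utility of BP~$i$ is
\[
u_i(a\mid b)=\mu_i r\cdot x(a\mid b)-p(a\mid b).
\]
Put $W=\mu_1r+B$. Then
\begin{equation}\label{eq:range}
-L|a|\ \le\ u_i(a\mid b)\ \le\ W-\kappa|a|.
\end{equation}

Let $\Pi(b)=u_1(b\mid\emptyset)$ be the utility of BP~1 when it sends all of $b$ and everyone else is idle. The outcome for an identity does not depend on who owns it. So, if the BPs use plans $a_1,\ldots,a_n$ with union $b$, then
\begin{equation}\label{eq:absorb}
\Pi(b)=\sum_{i=1}^n u_i(a_i\mid b-a_i)+\sum_{j=2}^n(\mu_1-\mu_j)\,r\cdot x(a_j\mid b-a_j).
\end{equation}

\paragraph{Discussion.}
With amounts of currency discrete and bounded, Definition~\ref{d:protocol} includes proportional staking with any bounded issuance curve, nonlinear weights, caps per identity, and auctions or lotteries whose revenue is burned or redistributed. We do not assume monotonicity, continuity, or any form of incentive compatibility. The protocol may depend on $n$ and on the multipliers. We also give BP~1 no cost advantage: it pays for each identity exactly what any other owner would pay.

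Two assumptions are important. The protocol cannot tell who owns an identity. And, as in the staking game of~\cite{BGR}, BPs are risk neutral and can obtain capital at a constant cost.

\section{Myopic Block Producers}\label{s:myopic}

\subsection{A Lottery with a Three-Step Price}

Under proportional selection at a constant cost, a BP with multiplier $\mu_1$ facing rivals with multiplier~1 has an equilibrium share above $1-1/\mu_1$, however many rivals there are~\cite[proof of Theorem~3.3(b)]{BGR}. This is not true of protocols in general. If the price of stake rises steeply with the total, a large holder gains a lot by cutting back, as in Cournot competition.

Fix an integer $m\le r/(4\kappa)$. The \emph{$m$-ticket protocol} has one message, called a ticket. If $h$ tickets are submitted, each is selected with probability $1/h$ and costs
\[
\kappa\ \text{ if } h<m,\qquad \frac{3r}{4m}\ \text{ if } h=m,\qquad r\ \text{ if } h>m.
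\]
This satisfies~\eqref{eq:cost} with $B=0$. A BP's utility depends only on its own number of tickets and on the total, so spreading tickets over several accounts achieves nothing.

\subsection{Bounding the Largest Share}

\begin{theorem}[Decentralization in One-Shot Play]\label{t:myopic}
Suppose $\max\{2,\mu_1\}\le m\le\min\{n,\,r/(4\kappa)\}$. The $m$-ticket protocol has a pure Nash equilibrium. In every pure Nash equilibrium, each BP~$i$ has a share less than $2\mu_i/m$.
\end{theorem}

\begin{proof}
If $h>m$, every ticket loses money, because $\mu_i r/h<r$. If $1\le h\le m$, the tickets cost at most $3r/4$ in total, so every ticket is profitable. Hence any profile in which $m$ BPs hold one ticket each is an equilibrium. Moreover, every pure equilibrium has $h=m$: if $h>m$ a holder would leave, and if $h<m$ some BP is idle and would enter.

Suppose BP~$i$ holds $\pi\ge1$ tickets at equilibrium. It does not gain by dropping one, so
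\[
\frac{\pi r}{m}\left(\mu_i-\frac34\right)\ \ge\ (\pi-1)\left(\frac{\mu_i r}{m-1}-\kappa\right)\ \ge\ \frac{(\pi-1)r}{m}\left(\mu_i-\frac14\right).
\]
Rearranging gives $\pi\le2\mu_i-\frac12$.
\end{proof}

For example, if $\mu_1=2$ and $m=100$, no BP holds more than three tickets. But suppose BP~1 buys all $m$ tickets in every round. Then every entrant loses money, and once the others give up, BP~1 earns more than thirty times its equilibrium utility. All it must do is forgo the one-round gain from dropping a ticket. The next section shows that every protocol has a weakness of this kind.

\section{A Patient Block Producer}\label{s:patient}

\subsection{The Repeated Game}

The protocol is now run in rounds $t=1,2,\ldots$. In round~$t$ the BPs simultaneously choose plans $a_{1,t},\ldots,a_{n,t}$ and then observe their union~$b_t$. Choices may depend on the past and on private or shared randomness. Let $U_i(T)$ and $X_i(T)$ be BP~$i$'s expected utility and selection probability, averaged over the first $T$ rounds.

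We call BPs $2,\ldots,n$ the \emph{followers}. We ask two things of them: they do not keep losing money, and they do not keep sitting out when a fixed plan would be profitable.

\begin{definition}[Learners]\label{d:learn}
The followers are \emph{learners} if there is a nonnegative $R(T)=o(T)$ such that, for every strategy of BP~1, every follower~$j$, and every~$T$:
\begin{itemize}
\item[(L1)] $U_j(T)\ge -R(T)/T$;
\item[(L2)] $\E\big[\sum_{t\le T}\one\{a_{j,t}=\emptyset\}\,u_j(a\mid b_t)\big]\le R(T)$ for every plan $a$.
\end{itemize}
\end{definition}

Both conditions hold if each follower runs any no-internal-regret algorithm (see, e.g.,~\cite{BM}) over the finitely many plans with $|a|\le W/\kappa$. Larger plans always lose money by~\eqref{eq:range}. Remark~\ref{r:external} treats external regret.

\begin{definition}[$\eps$-Patient]\label{d:patient}
Fix the followers' strategies. A strategy of BP~1 is \emph{$\eps$-patient} if no strategy that draws its plans i.i.d.\ from a fixed distribution improves $\liminf_T U_1(T)$ by more than~$\eps$.
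\end{definition}

Every strategy within $\eps$ of the best long-run payoff is $\eps$-patient, so such strategies exist for all $\eps>0$. An $\eps$-patient strategy may be adaptive, and it may exploit the followers' algorithms in any way. We do not assume that BP~1 can commit, or that play converges.

\subsection{Bounding the Followers' Share}

\begin{theorem}[Centralization with a Patient Block Producer]\label{t:main}
\leavevmode
\begin{itemize}
\item[(a)] Consider any protocol. If the followers are learners and BP~1 is $\eps$-patient, then for every $k\in\{1,\ldots,n-1\}$,
\[
\limsup_{T\to\infty}\ \sum_{j=2}^n(\mu_1-\mu_j)\,r\,X_j(T)\ \le\ \frac{W^2}{4\kappa k}+\frac{6W}{\kappa}(\mu_2-\mu_{k+1})\,r+\eps.
\]
\item[(b)] Suppose $\mu_1>1$, $B\ge2\kappa$, and there are $k$ followers, all with multiplier~1. There are a protocol and learners such that BP~1 has a strategy maximizing $\liminf_T U_1(T)$, and under every such strategy
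\[
\liminf_{T\to\infty}\ \sum_{j\ge2}X_j(T)\ \ge\ \frac18\min\left\{1,\frac{B}{3\kappa k}\right\}.
\]
\end{itemize}
\end{theorem}

When $\mu_1>1$ and all $k$ followers have multiplier~1, part~(a) bounds their combined long-run share by
\begin{equation}\label{eq:share}
\frac{1}{(\mu_1-1)r}\left(\frac{W^2}{4\kappa k}+\eps\right).
\end{equation}
So, for fixed $\mu_1>1$, $r$, and $B>0$, the largest share that learners can keep against an optimizing BP~1 is $\Theta(\min\{1,1/(\kappa k)\})$. In the one-shot game of~\cite{BGR}, adding rivals lowers the best BP's share. Here, adding rivals drives their own combined share to zero.

Exact ties are not needed. Suppose the followers' multipliers are drawn independently from a distribution on $[1,\bar\mu]$ with $\bar\mu<\mu_1$. For each fixed~$k$, the gap $\mu_2-\mu_{k+1}$ tends to~0 almost surely as $n\to\infty$. The followers' share is therefore at most $\eps/((\mu_1-\bar\mu)r)+o(1)$. This holds uniformly over protocols with the given $\kappa$ and~$B$, even ones chosen after the multipliers are drawn.

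Part~(b) is proved in Appendix~\ref{a:tight}. The proof of part~(a) is organized around the following notion. For a distribution $\sigma$ over plans, write $\Pi(\sigma)=\E_{b\sim\sigma}[\Pi(b)]$. All utilities are at most $W$, so expectations are well defined in $[-\infty,W]$.

\begin{definition}[Deterrent]
A distribution $\sigma$ over plans is a \emph{deterrent with margin $\eta>0$} if $\E_{b\sim\sigma}[u_2(a\mid b)]\le-\eta$ for every plan $a\ne\emptyset$. The \emph{deterrence value} is
\[
D=\max\big\{0,\ \sup\{\Pi(\sigma):\sigma\text{ is a deterrent with some positive margin}\}\big\}\ \in[0,W].
\]
\end{definition}

We need three lemmas. The first says that BP~1 can secure the deterrence value. Because a deterrent works against plans with any number of identities, it works against all followers at once, however they coordinate.

\begin{lemma}[Guarantee Lemma]\label{l:guarantee}
If the followers satisfy (L1) and BP~1 is $\eps$-patient, then $\liminf_T U_1(T)\ge D-\eps$.
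\end{lemma}

\begin{proof}
Staying idle is an i.i.d.\ strategy and earns~0. Now let $\sigma$ be a deterrent with margin $\eta$ and $\Pi(\sigma)>0$. Suppose BP~1 draws its plan $s_t$ from $\sigma$ with fresh private randomness in every round. Let $f_t$ be the union of the followers' plans; it is independent of $s_t$.

The followers' total utility in round $t$ is at most $u_2(f_t\mid s_t)$, which has expectation at most $-\eta\Pr[f_t\ne\emptyset]$. By (L1),
\[
\sum_{t\le T}\Pr[f_t\ne\emptyset]\ \le\ \frac{(n-1)R(T)}{\eta}=o(T).
\]
Conditioned on $f_t=\emptyset$, the expected utility of BP~1 is $\Pi(\sigma)$. Conditioned on any other value of $f_t$, it is at least $-L\,\E|s_t|$. By~\eqref{eq:range} and $\Pi(\sigma)>0$, we have $\E|s_t|\le W/\kappa$. Thus $U_1(T)\to\Pi(\sigma)$ under this i.i.d.\ strategy. The lemma follows from Definition~\ref{d:patient}.
\end{proof}

The second lemma says that no protocol can rule out deterrents. To construct one, BP~1 imitates a large imaginary market in which entry is subsidized. The proof is in Appendix~\ref{a:exists}.

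\begin{lemma}[Existence Lemma]\label{l:exists}
Every protocol has a deterrent $\sigma_0$ with margin $\kappa/2$ and $\Pi(\sigma_0)\ge-2W$.
\end{lemma}

The third lemma says that a distribution that nearly deters entry cannot be worth much more than~$D$.

\begin{lemma}[Repair Lemma]\label{l:repair}
Let $\nu$ be a finite nonnegative measure on plans and let $e\ge0$. If $\sum_b\nu(b)\,u_2(a\mid b)\le e$ for every $a\neq\emptyset$, then
\[
\sum_b\nu(b)\big(\Pi(b)-D\big)\ \le\ \frac{6We}{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\lambda>2e/\kappa$. Against the measure $\nu+\lambda\sigma_0$, every nonempty plan has total utility at most $e-\lambda\kappa/2<0$ for BP~2. After normalization, this measure is a deterrent, so its value is at most~$D$. Therefore
\[
\sum_b\nu(b)\big(\Pi(b)-D\big)\ \le\ \lambda\big(D-\Pi(\sigma_0)\big)\ \le\ 3W\lambda.
\]
Now let $\lambda$ decrease to $2e/\kappa$.
\end{proof}

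\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Fix $T$ and choose a round $t\in\{1,\ldots,T\}$ uniformly at random. Expectations below are over both $t$ and the play of the game. Let $J=\{2,\ldots,k+1\}$, and let $N$ be the number of followers in $J$ that are active in round~$t$. Weight each outcome by the fraction of $J$ that is idle:
\[
\nu(b)=\E\left[\left(1-\frac Nk\right)\one\{b_t=b\}\right].
\]

For $j\in J$ we have $u_2(a\mid b)\le u_j(a\mid b)+(\mu_2-\mu_{k+1})r$. Averaging (L2) over $J$ shows that, for every plan~$a$,
\[
\sum_b\nu(b)\,u_2(a\mid b)=\frac1k\sum_{j\in J}\E\big[\one\{a_{j,t}=\emptyset\}\,u_2(a\mid b_t)\big]\ \le\ e,
\]
where $e=(\mu_2-\mu_{k+1})r+R(T)/T$. The Repair Lemma gives
\begin{equation}\label{eq:idle}
\E\left[\left(1-\frac Nk\right)\big(\Pi(b_t)-D\big)\right]\ \le\ \frac{6We}{\kappa}.
\end{equation}

Next we bound the part that the weights leave out. Each active follower uses at least one identity, so $\Pi(b_t)-D\le W-\kappa N$ by~\eqref{eq:range}. Hence, in every outcome,
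\begin{equation}\label{eq:active}
\frac Nk\big(\Pi(b_t)-D\big)\ \le\ \frac{N(W-\kappa N)}{k}\ \le\ \frac{W^2}{4\kappa k}.
\end{equation}
Adding~\eqref{eq:idle} and~\eqref{eq:active},
\[
\E[\Pi(b_t)]\ \le\ D+\frac{W^2}{4\kappa k}+\frac{6We}{\kappa}.
\]

On the other hand, by~\eqref{eq:absorb}, the Guarantee Lemma, and (L1),
\begin{align*}
\E[\Pi(b_t)]&=\sum_{i=1}^nU_i(T)+\sum_{j=2}^n(\mu_1-\mu_j)\,r\,X_j(T)\\
&\ge D-\eps-o(1)+\sum_{j=2}^n(\mu_1-\mu_j)\,r\,X_j(T).
\end{align*}
Compare the two bounds, cancel $D$, and let $T\to\infty$.
\end{proof}

\begin{remark}[External Regret]\label{r:external}
Suppose the followers only have vanishing regret against fixed plans. Then (L1) still holds. Let $q_j$ be the expected fraction of rounds in which $j$ is active. For $|a|\le W/\kappa$, the left side of (L2), divided by $T$, is at most $U_j(T)+(LW/\kappa)q_j+o(1)$. For larger plans it is at most~0. By~\eqref{eq:range}, \eqref{eq:absorb}, and the Guarantee Lemma, $\sum_{j\ge2}(U_j(T)+\kappa q_j)\le W+\eps+o(1)$. The proof above therefore goes through with $e$ increased by $\max\{1,LW/\kappa^2\}(W+\eps)/k+o(1)$. The first term in part~(a) remains $O(1/k)$, with a larger constant.
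\end{remark}

In practice there may be several sophisticated BPs above a large population of ordinary ones. The ordinary BPs are excluded in this case too.

\begin{corollary}[Several Sophisticated BPs]\label{c:several}
Suppose $\mu_1>1$ and there are $k$ learners with multiplier~1. Suppose there are also finitely many other BPs, with arbitrary multipliers, each drawing its plans i.i.d.\ with its own private randomness. If BP~1 is $\eps$-patient, the learners' combined long-run share is at most~\eqref{eq:share}.
\end{corollary}

\begin{proof}
Let $z$ be the random union of the additional BPs' plans. The functions $\E_z[x(a\mid b+z)]$ and $\E_z[p(a\mid b+z)]$ define a protocol with the same $\kappa$, $B$, and $L$. The current draw of $z$ is independent of the current plans of BP~1 and the learners. So all expectations in Definitions~\ref{d:learn} and~\ref{d:patient}, and the shares $X_j(T)$, equal those in this averaged protocol. Past draws act as shared randomness. Apply Theorem~\ref{t:main}(a).
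\end{proof}

In particular, the bound holds at every equilibrium in i.i.d.\ strategies among any number of BPs that maximize their long-run payoffs.

\section{Proposer-Builder Separation and Protocols with Memory}\label{s:pbs}

\subsection{Residual Heterogeneity under PBS}

We use the model of PBS from~\cite{BGR}, in which the BPs are proposers and the builders are outside the staking game. Let $b^*$ be the highest builder bid. An ordinary proposer accepts it. Proposer~1 also builds a private block worth $r_1$, and takes the better of the two. We assume that $(b^*,r_1)$ is drawn afresh in each round, after plans are chosen, from a fixed distribution with finite means and $\E[b^*]>0$.

\begin{corollary}[Centralization under PBS]\label{c:pbs}
Suppose $\Pr[r_1>b^*]>0$. Let proposers be selected by any protocol, let $k$ ordinary proposers be learners, and let proposer~1 be $\eps$-patient. With $W=\E[\max\{b^*,r_1\}]+B$, the ordinary proposers' combined long-run share is at most
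\[
\frac{1}{\E[\max\{r_1-b^*,0\}]}\left(\frac{W^2}{4\kappa k}+\eps\right).
\]
\end{corollary}

\begin{proof}
Apply~\eqref{eq:share} with $r=\E[b^*]$ and $\mu_1r=\E[\max\{b^*,r_1\}]$.
\end{proof}

Under its distributional assumptions, Theorem~5.1 of~\cite{BGR} shows that $\mu_1$ tends to~1 as the number of builders grows. In our bound, a smaller advantage raises the number of potential proposers needed for a takeover. It does not change the limit as $k\to\infty$ and $\eps\to0$.

\subsection{Protocols with Memory}

Two escape routes remain. A protocol might use its history, for example by rewarding seniority, delaying exits, or selling future slots. And an ideal form of PBS might remove heterogeneity exactly. We address both in a variant of the model. Memory calls for forward-looking followers, so we replace learning by equilibrium and patience by commitment. We also replace the cost per identity by an overhead per participant.

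A \emph{protocol with memory} runs for $T$ rounds, as follows.
\begin{itemize}
\item In each round, the BPs simultaneously broadcast finitely many messages, signed with keys that they own. Keys are drawn at random, never collide, and cannot be forged.
\item The \emph{transcript} consists of all signed messages and the protocol's coin flips so far. It is public, and it does not record who owns which key. A \emph{strategy} chooses messages as a function of the transcript and of private randomness.
\item In each round, the protocol gives every key that has appeared so far a selection probability and a net cost. These are arbitrary measurable functions of the transcript.
\item In each round, the utility of every set of keys, evaluated at any BP's multiplier, lies in $[-V,V]$.
\end{itemize}
Messages may express any role, including building, proposing, and voting. There are $k$ followers with multiplier~1, and $\mu_1\ge1$. A follower is \emph{online} in a round if it sends a message, and it then pays an overhead $c>0$ for that round. BP~1 is online regardless, so its overhead is a constant that we omit. Payoffs are expected averages over the $T$ rounds.

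BP~1 first commits to a strategy. The followers then respond according to some rule, which for each commitment specifies strategies that give every follower a nonnegative payoff. An \emph{$\eps$-commitment equilibrium} consists of such a rule and a commitment that is within $\eps$ of optimal against it, where the response to that commitment is a Nash equilibrium among the followers. This covers every way of selecting among the followers' equilibria, including the way least favorable to BP~1.

\begin{theorem}[Centralization with Memory]\label{t:memory}
Fix a protocol with memory, a number $c_0>0$, and $k\ge4TV/c_0$. There is a function $\varphi\ge0$ on $[c_0,2c_0]$ with
\[
\frac1{c_0}\int_{c_0}^{2c_0}\varphi(c)\,dc\ \le\ 4V\sqrt{\frac{TV}{c_0k}}
\]
for which the following holds. For every overhead $c\in[c_0,2c_0]$ and every $\eps$-commitment equilibrium,
\[
(\mu_1-1)\,r\,Y+c\,Z\ \le\ \varphi(c)+\eps,
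\]
where $Y$ is the followers' combined share and $Z$ is the expected number of followers online in an average round.
\end{theorem}

Thus, when $k$ is large relative to $T$ and $\eps$ is small, for most values of the overhead the followers are almost never online in any role. This is so even if $\mu_1=1$, in which case the gain from imitation is the overhead that the followers would have paid. A protocol with memory may let a follower wait and learn which strategy BP~1 drew, so the mixing in the Repair Lemma is not available. BP~1 instead imitates a market with a slightly lower overhead, which is why the bound is an average.

\begin{proof}[Proof of Theorem~\ref{t:memory}]
Strategies see only the transcript and their own randomness, so one BP can run several of them side by side without changing the distribution of the transcript. We write $+$ for this operation. Let $\Pi(\sigma)$ be the payoff of BP~1 when it runs $\sigma$ alone. When one follower runs $a$ against $\sigma$, let $G(a\mid\sigma)$ be its payoff before overhead, and let $Q(a\mid\sigma)$ be the expected fraction of rounds in which it is online. The probability that it is ever online is at most $T\cdot Q(a\mid\sigma)$.

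Call $\sigma$ \emph{$\theta$-safe} if $G(a\mid\sigma)-\theta\,Q(a\mid\sigma)\le V/k$ for every strategy~$a$. Define
\[
D(\theta)=\max\big\{0,\ \sup\{\Pi(\sigma):\sigma\text{ is $\theta$-safe}\}\big\}.
\]
This function is nondecreasing and takes values in $[0,V]$. Put $\eta=2\sqrt{TVc_0/k}\le c_0$ and $\delta=2TV^2/(\eta k)$. Fix $c$ and an $\eps$-commitment equilibrium, and let $U_1$ be the payoff of BP~1 in it.

\smallskip\noindent\emph{What BP~1 can secure.}
Suppose BP~1 commits to a $(c-\eta)$-safe strategy $\sigma$, and let $a$ be the sum of the followers' responses. Their payoffs are nonnegative, and $a$ is online only when one of them is. Hence $G(a\mid\sigma)\ge c\,Q(a\mid\sigma)$. Safety now gives $Q(a\mid\sigma)\le V/(\eta k)$.

With probability at least $1-TV/(\eta k)$, therefore, no follower is ever online. On this event the run coincides with a run of $\sigma$ alone that uses the same randomness. So the commitment earns at least $\Pi(\sigma)-\delta$. Committing to silence earns~0. It follows that
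\begin{equation}\label{eq:secure}
U_1\ \ge\ D(c-\eta)-\delta-\eps.
\end{equation}

\smallskip\noindent\emph{What the equilibrium is worth to an imitator.}
Now let $\sigma$ be the equilibrium commitment, and let $a_j$ be the response of follower~$j$. Let $G_j$ be its payoff before overhead and $Q_j$ its expected fraction of rounds online, so that $Z=\sum_jQ_j$. We have $G_j\ge cQ_j$ for all~$j$, and $\sum_jG_j\le V$. Choose a follower $\ell$ with $G_\ell\le V/k$, and let $\sigma'=\sigma+\sum_{j\ne\ell}a_j$. Follower $\ell$ is best responding to $\sigma'$ and earns at most $V/k$. So $\sigma'$ is $c$-safe.

Run $\sigma'$ and $\sigma'+a_\ell$ with the same randomness. The runs coincide unless $a_\ell$ is ever online, which has probability at most $TQ_\ell\le TV/(ck)\le TV/(\eta k)$. Hence
\begin{equation}\label{eq:imitate}
\Pi(\sigma'+a_\ell)\ \le\ \Pi(\sigma')+\delta\ \le\ D(c)+\delta.
\end{equation}
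As in~\eqref{eq:absorb},
\begin{equation}\label{eq:sum}
\Pi(\sigma'+a_\ell)=U_1+\sum_jG_j+(\mu_1-1)rY\ \ge\ U_1+cZ+(\mu_1-1)rY.
\end{equation}

\smallskip\noindent\emph{Averaging over the overhead.}
By~\eqref{eq:secure}--\eqref{eq:sum}, the inequality in the theorem holds with $\varphi(c)=D(c)-D(c-\eta)+2\delta$. Finally,
\[
\int_{c_0}^{2c_0}\big(D(c)-D(c-\eta)\big)\,dc=\int_{2c_0-\eta}^{2c_0}D(c)\,dc-\int_{c_0-\eta}^{c_0}D(c)\,dc\ \le\ \eta V.
\]
The average of $\varphi$ is therefore at most $\eta V/c_0+4TV^2/(\eta k)=4V\sqrt{TV/(c_0k)}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:exists}}\label{a:exists}

\begin{proof}
Let $A_0$ be the finite set of plans with $|a|\le2W/\kappa$, including $\emptyset$. By~\eqref{eq:range}, a plan outside $A_0$ has $u_2(a\mid b)\le-\kappa|a|/2\le-\kappa/2$ for every~$b$. So we only need to deter the nonempty plans in~$A_0$.

Fix an integer $K\ge5W/\kappa$, and consider an auxiliary game with $K$ players. Player~$j$ chooses $a_j\in A_0$. With $b=\sum_ja_j$, its payoff is
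\[
u_2(a_j\mid b-a_j)+\frac\kappa2\,\one\{a_j\ne\emptyset\}.
\]
Every finite game has a mixed Nash equilibrium~\cite{Nash}. Fix one, and let $N$ be the number of active players.

Each player can earn~0 by staying idle. Summing the payoffs gives $\E[u_2(b\mid\emptyset)]\ge-\frac\kappa2\E[N]$. Since $u_2(b\mid\emptyset)\le\Pi(b)\le W-\kappa N$,
\[
-\frac\kappa2\,\E[N]\ \le\ \E[\Pi(b)]\ \le\ W-\kappa\,\E[N].
\]
Hence $\E[N]\le2W/\kappa<K$ and $\E[\Pi(b)]\ge-W$. Define
\[
\sigma_0(b')=\frac{\E[(K-N)\,\one\{b=b'\}]}{\E[K-N]}.
\]

Let $a\in A_0$ be nonempty. If player~$j$ is idle with positive probability, then $\emptyset$ is a best response for it, so $\E[u_2(a\mid b-a_j)]\le-\kappa/2$. Because $a_j$ is independent of $b-a_j$,
\[
\E\left[\one\{a_j=\emptyset\}\left(u_2(a\mid b)+\frac\kappa2\right)\right]\le0.
\]
This holds trivially if $j$ is never idle. Summing over~$j$ shows that $\sigma_0$ is a deterrent with margin $\kappa/2$.

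Finally, $N\,\Pi(b)\le N(W-\kappa N)\le W^2/(4\kappa)$, so $\E[(K-N)\Pi(b)]\ge-KW-W^2/(4\kappa)$. Using $K\ge5W/\kappa$,
\[
\Pi(\sigma_0)\ \ge\ -W\cdot\frac{K+W/(4\kappa)}{K-2W/\kappa}\ \ge\ -2W. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:main}(b)}\label{a:tight}

The construction is artificial. Its purpose is to show that the loss in~\eqref{eq:active} can really occur, by making followers active exactly when entry is most attractive.

\begin{proof}
Put $\Delta=(\mu_1-1)r$ and $m=\min\{k,\lfloor B/\kappa\rfloor-1\}\ge1$. Since $B\ge2\kappa$, we have $m\ge\min\{k,B/(3\kappa)\}$. It suffices to give the followers a share of at least $m/(8k)$.

\smallskip\noindent\textbf{The protocol.}
There are three messages: \emph{lead}, \emph{seat}, and \emph{alarm}. Let $F$ be the multiset of one lead and $m$ seats, and let $A$ be the plan consisting of one alarm.
\begin{itemize}
\item If the messages form $F$, each seat is selected with probability $1/(4k)$ and the lead with probability $1-m/(4k)$. The net cost of each identity is $r$ times its selection probability.
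\item If they form $F+A$, nobody is selected. The alarm has net cost $-\kappa$, and every other identity has net cost~$\kappa$.
\item Otherwise nobody is selected, and every identity has net cost~$\kappa$.
\end{itemize}
Because $B\ge(m+1)\kappa\ge2\kappa$, condition~\eqref{eq:cost} holds with $L=\max\{r,\kappa\}$. The only plan that can give a follower positive utility is $A$. It earns $\kappa$ against $F$ and $-\kappa$ against anything else. So (L2) needs to be checked only for~$A$.

\smallskip\noindent\textbf{The followers.}
Divide time into cycles of $k$ \emph{on-rounds} followed by $k-m$ \emph{off-rounds}. In each on-round, $m$ followers send one seat each. They rotate so that every follower is seated $m$ times per cycle, and they are otherwise idle. The schedule calls for BP~1 to send one lead in on-rounds and nothing in off-rounds.

If $b_t$ ever departs from the schedule, the followers switch permanently to a second phase. In it, BP~2 chooses between $\emptyset$ and $A$ using an algorithm with expected external regret $O(\sqrt T)$, such as multiplicative weights. The other followers stay idle.

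\smallskip\noindent\textbf{The followers are learners.}
On schedule, every follower earns~0. In each cycle it is idle in $k-m$ on-rounds and in $k-m$ off-rounds, so each full cycle contributes~0 to (L2). A partial cycle and the round of the departure contribute $O(\kappa k)$ to both conditions.

In the second phase, (L1) for BP~2 is its regret bound against $\emptyset$. The sum in (L2) for BP~2 is exactly its regret against $A$. Any other follower earns~0. Its sum in (L2) has the same terms as that of BP~2, plus a term $-\kappa$ for each round in which BP~2 is active. So both conditions hold with $R(T)=O(\sqrt T)$.

\smallskip\noindent\textbf{The optimal strategies of BP~1.}
Following the schedule gives BP~1 a long-run payoff of
\[
v=\frac{k}{2k-m}\left(1-\frac m{4k}\right)\Delta\ >\ \frac\Delta2.
\]
In the second phase, BP~1 earns $\Delta$ when it sends all of $F$ and BP~2 is idle. In every other round of that phase it earns at most~0. Let $H$ count the rounds of the first kind, and let $S$ count all second-phase rounds in which BP~2 is idle. The regret of BP~2 against $A$ is $\kappa(2H-S)$, so $\E[H]\le\E[S]/2+O(\sqrt T)$.

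For any strategy of BP~1, let $\tau\le T$ be the number of rounds among the first $T$ that precede the first departure. We have shown that
\[
T\cdot U_1(T)\ \le\ v\,\E[\tau]+\frac\Delta2\,\E[T-\tau]+O(\sqrt T).
\]
Hence following the schedule is optimal, and every optimal strategy has $\E[\tau]=T-o(T)$. Under such a strategy, the followers' long-run share is
\[
\frac{k}{2k-m}\cdot\frac{m}{4k}\ \ge\ \frac{m}{8k}. \qedhere
\]
\end{proof}

\end{document}
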